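# Learning drifting classifiers under adversarial labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online classification against the best slowly drifting sequence of classifiers, with no assumption on the labels. For VC dimension $d$ and drift $\Delta$ per round, the optimal error rate on noiseless data is $\Theta(\sqrt{d\Delta})$. With adversarial labels, reductions to prediction with experts give regret $\tilde O((d\Delta)^{1/3})$ per round. We close this gap. Under smooth input distributions, the optimal regret per round for the worst class of VC dimension $d\ge 11$ is $\Theta(\sqrt{d\Delta}\,\log\frac1{d\Delta})$. For halfspaces under the uniform measure in dimension $d\ge3$ it is $\Theta(\sqrt{d\Delta}\,\log^{3/4}\frac1{d\Delta})$. The upper bounds apply the restart analysis of Balcan, Dick and Sharma at all resolutions at once. We also give a Fixed Share algorithm that is optimal up to logarithmic factors and runs in polynomial time for fixed $d$.

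## 1 Introduction

Online classification is a game of $T$ rounds. In each round the learner commits to a classifier and then sees a labeled example. In tasks such as spam filtering, the best classifier changes a little all the time. The natural baseline is then a sequence of classifiers from a class $\mathcal H$ whose consecutive members disagree on about a $\Delta$ fraction of the inputs. If such a sequence labels the data perfectly, the optimal error rate for VC dimension $d$ is $\Theta(\sqrt{d\Delta})$ [14, 18].

Crammer, Even-Dar, Mansour and Vaughan [7] introduced the version in which an adversary controls the input distributions and the labels. Their general bounds come from a reduction to the standard no-regret setting. A reduction through a net of $\mathcal H$ gives regret $\tilde O((d\Delta)^{1/3})$ per round (Section 3), and we know of no better general bound. The square-root results of [12] concern noiseless labels, and recent work on drifting halfspaces with noise again has a cube root [19]. The cube root is optimal in the related model where the *data distribution* drifts [3]. It was therefore unclear whether adversarial labels must change the exponent.

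*Our results*: They change the rate only by a logarithmic factor, which we determine. For a fixed smoothness parameter, the regret per round is as follows.

| Class | Reduction to experts | This paper (upper and lower bounds) |
|---|---|---|
| Worst class of VC dimension $d\ge11$ | $\tilde O((d\Delta)^{1/3})$ | $\Theta\big(\sqrt{d\Delta}\,\log\frac1{d\Delta}\big)$ |
| Halfspaces, uniform measure, $d\ge3$ | $\tilde O((d\Delta)^{1/3})$ | $\Theta\big(\sqrt{d\Delta}\,\log^{3/4}\frac1{d\Delta}\big)$ |

The upper bounds restrict only the total drift and allow adaptively chosen input distributions. The lower bounds hold for i.i.d. inputs and a fixed comparator that moves at most $\Delta$ in every round. Square-root bounds are known for convex losses [22], but do not apply to the 0/1 loss. Work on smoothed online learning [4, 11, 21] compares with a fixed classifier.

Our starting point is the analysis of continuous Fixed Share by Balcan, Dick and Sharma [1]. They expand the total weight as a sum over restart schedules. They keep the terms that restart together with the comparator and land in a small ball around it. Dispersion [2] then shows that all points of the ball perform alike, although the losses are discontinuous. We make this argument at every radius. Dispersion at one radius bounds the variance at the next, and restarts are mostly local, so that the volumes of the balls telescope.

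Several other ingredients have earlier sources. Chained forecasters appear in [5, 9], variance bounds for exponential weights in [6], and a hierarchy of covers for smoothed learning in [4]. Comparing masses of balls across scales comes from majorizing measures [20]. The exponent $3/4$ is that of Leighton and Shor's matching theorem [17], and arises here for the same geometric reason.

*Overview*: Section 2 defines the model. Section 3 gives the algorithms and Section 4 their guarantees. Section 5 gives a faster variant and Section 6 the lower bounds. Deferred proofs appear in full in the appendix.

## 2 Problem setup

Let $\mu$ be a known probability measure on $\mathcal X$, and let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension at most $d$. Write $\rho(h,h')=\mu(h\ne h')$, and let $\mathcal B(h,r)$ be the closed $\rho$-ball in $\mathcal H$.

In round $t$ the adversary, knowing the past, picks a distribution $D_t$ on $\mathcal X\times\{\pm1\}$. At the same time the learner draws $h_t\in\mathcal H$. Then $(x_t,y_t)\sim D_t$ is revealed. Put $\mathrm{err}_t(h)=D_t(h(x)\ne y)$, extended linearly to distributions over $\mathcal H$.

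**Definition 1** ([11]). The adversary is *$\sigma$-smooth* if the $\mathcal X$-marginal of every $D_t$ is at most $\mu/\sigma$.

The case $\sigma=1$ means i.i.d. inputs with arbitrary labels. We use smoothness only through the following inequality, which plays the role of dispersion:
$$D_t\big(h(x)\ne h'(x)\big)\le\rho(h,h')/\sigma. \tag{1}$$

**Definition 2.** Let $\mathcal G_P$ be the set of sequences $g\in\mathcal H^T$ with $\sum_{t\ge2}\rho(g_{t-1},g_t)\le P$, and put $\Delta=P/T$. The *drifting regret* is
$$\mathbb E\Big[\sup_{g\in\mathcal G_P}\sum_{t=1}^T\big(\mathrm{err}_t(h_t)-\mathrm{err}_t(g_t)\big)\Big].$$

This bounds the expected excess number of mistakes over any fixed $g\in\mathcal G_P$. It covers the occasional large shifts allowed in [7], since each adds at most $1$ to $P$. Realized mistakes cannot be placed inside the supremum for general classes: singletons under a continuous $\mu$ fit every sample with $P=0$.

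We assume $P\ge1$ and $d\Delta\le\sigma/4$. For larger $\Delta$, our rates are no better than the trivial bound $T$. By *halfspaces* we mean the classifiers $\mathrm{sign}\langle w,x\rangle$, indexed by unit vectors $w\in\mathbb R^d$, with $\mu$ uniform on the sphere. There $\rho$ is the angle divided by $\pi$, so
$$|w-w'|/\pi\le\rho(w,w')\le|w-w'|/2.$$

## 3 Online algorithms with low drifting regret

Consider first a single resolution $r$. A sequence in $\mathcal G_P$ can be followed within distance $2r$ by a sequence in an $r$-net with at most $P/r$ shifts. Fixed Share [15] on the net therefore has regret $\tilde O(\sqrt{d\Delta/r}+r/\sigma)$ per round. The best $r$ gives $\tilde O((d\Delta/\sigma)^{1/3})$.

Now suppose a coarser forecaster has located the comparator within distance $O(r)$. By (1), loss differences among the remaining candidates have variance $O(r/\sigma)$. The first term should then shrink to $\sqrt{(r/\sigma)(d\Delta/r)}$, which does not depend on $r$. This suggests using all resolutions together. In Sections 3–5 we set
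$$J=\Big\lceil\tfrac12\log_2\tfrac1{\sigma d\Delta}\Big\rceil,\qquad r_j=2^{-j},\qquad\text{so that}\qquad \Delta\le\tfrac12\sqrt{\sigma d\Delta}\le r_J\le\sqrt{\sigma d\Delta}.$$

**Definition 3.** A *tube* is a sequence $A=(A_1,\dots,A_T)$ of subsets of $\mathcal H$. Its *width* is $\sum_t\mathrm{diam}_\rho(A_t)$, where the empty set has diameter $0$. We write $g\in A$ if $g_t\in A_t$ for all $t$.

Algorithm 1 runs exponential weights over tubes at each resolution. A *node* of depth $j$ is a tuple of tubes $v=(A^1,\dots,A^j)$, and $vA$ is its extension by $A$. Each node holds a distribution $q_t^v$ on $\mathcal H$, with loss $\ell_t^v=q_t^v\{h:h(x_t)\ne y_t\}$.

> **Algorithm 1: Chained Exponential Forecaster**
>
> Input: finitely supported priors $\Pi_1,\dots,\Pi_J$ on tubes, and $0<\eta\le r_J$. Put $\eta_j=\eta/r_j$. In round $t$:
>
> 1. For $v$ of depth $J$, take the last nonempty set among $\mathcal H,\ A^1_t,\ A_t^1\cap A_t^2,\ \dots$ Let $q_t^v$ be a point mass in this set, chosen by a rule that depends only on the set.
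> 2. For $j=J,\dots,1$ and $v$ of depth $j-1$, put
> $$p_t^v(A)\propto\Pi_j(A)\exp\Big(-\eta_j\sum_{s<t}\ell_s^{vA}\Big),\qquad q_t^v=\sum_Ap_t^v(A)\,q_t^{vA}.$$
> 3. Draw $h_t$ from the distribution at the root.

Our priors are mixtures over restart schedules. Fix an $r_J$-net $\mathcal N\subseteq\mathcal H$. By Haussler's bound [13] we may take $|\mathcal N|\le e(d+1)(2e/r_J)^d$, so $\phi:=\ln|\mathcal N|=O(dJ)$. Let $\mathrm{Vol}$ be the uniform probability measure on $\mathcal N$.

> **Algorithm 2: Restart prior at radius $r=r_j$**
>
> 1. Put $n=\lceil P/r\rceil\le T$. Cut $[T]$ into $n$ consecutive blocks of length at most $2T/n$.
> 2. Draw a schedule $b_1\le\dots\le b_m$ uniformly from the $\binom{2n}n$ nondecreasing sequences in $[n]$ of length $0\le m\le n$. Put $b_0=1$ and $b_{m+1}=n$.
> 3. Draw $z_0\sim\mathrm{Vol}$. For $i=1,\dots,m$, use a fair coin to choose between a *global* restart $z_i\sim\mathrm{Vol}$ and a *local* restart $z_i\sim\mathrm{Vol}(\cdot\mid\mathcal B(z_{i-1},4r))$.
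> 4. If $\sum_i\rho(z_{i-1},z_i)>3nr$, output the empty tube. Otherwise, for $t$ in block $b$, let $A_t$ be the union of the balls $\mathcal B(z_i,2r)$ with $b_i\le b\le b_{i+1}$.

The schedule records only the block of each restart. This makes the cost of specifying its time constant.

For halfspaces, a tube can follow a straight line and restart only when the comparator turns. Put $S=\lceil5P\rceil$. For $g\in\mathcal G_P$, the polygon through the points $((t-1)\Delta,g_t)\in\mathbb R^{d+1}$ has length at most $P+\pi P\le S$. Let $\gamma_g:[0,S]\to\mathbb R^{d+1}$ traverse it at unit speed and then rest. By Arzelà–Ascoli, the family of these curves contains a finite $r$-net $\Gamma_r$ for the supremum norm.

> **Algorithm 3: Polygonal restart prior at radius $r=r_j$**
>
> 1. Put $f(-1)=0$. For $i=0,\dots,S$, draw $f(i)$ uniformly from the Euclidean ball of radius $2$ about $f(i-1)$.
> 2. Process each unit interval of $[0,S]$ recursively. An interval longer than $r$ is split with probability $1/2$. On a split, draw $k\ge1$ with probability $2^{-k}$. Draw $f$ at the midpoint uniformly from the ball of radius $2^kr$ about the average of the endpoint values. Then process both halves.
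> 3. Interpolate $f$ linearly, and let $\gamma'\in\Gamma_r$ be closest to $f$.
> 4. Let $A_t$ consist of the unit vectors $w$ such that $((t-1)\Delta,w)$ is within $5r$ of the image of $\gamma'$.

## 4 Analysis of algorithms

### 4.1 Regret bounds

Both theorems hold against every $\sigma$-smooth adversary.

**Theorem 4.** *For every class of VC dimension at most $d$, Algorithm 1 with the priors of Algorithm 2 and $\eta=r_J$ has drifting regret*
$$O\Big(T\sqrt{d\Delta/\sigma}\;\log\tfrac1{\sigma d\Delta}\Big).$$

**Theorem 5.** *For halfspaces, Algorithm 1 with the priors of Algorithm 3 and $\eta=r_JJ^{-1/4}$ has drifting regret*
$$O\Big(T\sqrt{d\Delta/\sigma}\;\log^{3/4}\tfrac1{\sigma d\Delta}\Big).$$

**Remark.** The learner need not know $P$. Exponential weights over copies tuned to $P=1,2,4,\dots$ adds $O(\sqrt{T\log\log T})$, which both bounds absorb.

### 4.2 Proof sketch and insights

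Define the cost of a comparator at resolution $j$ by
$$K_j(g)=-\ln\Pi_j\{A:g\in A\}.$$
The theorems follow from three lemmas, proved in Appendix A.

**Lemma 6** (Algorithm 1). *Suppose every tube in the support of $\Pi_j$ has width at most $25r_jT$, and $\sum_jr_jK_j(g)\le\kappa$ for all $g\in\mathcal G_P$. Then the drifting regret is at most*
$$\frac{6\kappa}\eta+\frac{(150J\eta+25r_J)\,T}\sigma.$$

As in [1], we bound a total weight from both sides. The upper bound uses the width of the parent tube. The lower bound keeps only the tubes that contain the comparator.

**Lemma 7** (Algorithm 2). *The restart priors satisfy the hypotheses of Lemma 6 with $\kappa=P(5J+6\phi)$.*

Following $g$ at radius $r$ takes about $P/r$ restarts. If all were global, each resolution could contribute $P\phi$ to $\kappa$. A local restart near $h$ costs only the logarithm of $\mathrm{Vol}\,\mathcal B(h,8r)/\mathrm{Vol}\,\mathcal B(h,r)$. These costs sum to at most $3\phi$ over all resolutions.

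**Lemma 8** (Algorithm 3). *For halfspaces, the polygonal priors satisfy the hypotheses of Lemma 6 with $\kappa=O(dP\sqrt J)$.*

Here the saving comes from Pythagoras' theorem: a curve of bounded length cannot turn sharply at every scale. The proof uses a simple form of Jones's square-sum estimate [16].

*Proof of Theorems 4 and 5.* Both $dP/r_J$ and $r_JT/\sigma$ are $\Theta(T\sqrt{d\Delta/\sigma})$. With $\kappa=O(dPJ)$ and $\eta=r_J$, Lemma 6 gives $O(J)$ times this quantity. With $\kappa=O(dP\sqrt J)$ and $\eta=r_JJ^{-1/4}$, it gives $O(J^{3/4})$ times this quantity. ∎

## 5 Efficient implementation

Algorithm 1 has exponentially many nodes. If we accept a further logarithmic factor, Fixed Share can carry out the sum over restart schedules.

> **Algorithm 4: Layered Fixed Share**
>
> 1. Keep a node $(j,z)$ for each $0\le j\le J$ and $z\in\mathcal N$. The children of $(j-1,z)$ are the nodes $(j,z')$ with $\rho(z,z')\le6r_j$.
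> 2. Node $(J,z)$ plays $z$. Every other node plays a mixture of its children's distributions, with initially uniform weights. The learner plays the node $(0,z_0)$, for an arbitrary fixed $z_0$.
> 3. After each round, a node in layer $j-1$ multiplies the weight of each child $c$ by $e^{-\eta_j\ell_t^c}$, where $\eta_j=r_J/r_j$. It normalizes the weights and mixes in the uniform distribution with proportion $1/T$.

**Theorem 9.** *Algorithm 4 has drifting regret $O(T\sqrt{d\Delta/\sigma}\,\log^2(T/\sigma))$. Given $\mathcal N$ and its distances, each round takes $|\mathcal N|$ classifier evaluations and $O(J|\mathcal N|^2)=(\sigma d\Delta)^{-O(d)}$ arithmetic operations.*

The proof is in Appendix B.

## 6 Lower bounds

Let $c>0$ be a sufficiently small absolute constant. Both theorems hold with i.i.d. inputs and a comparator that is fixed in advance and moves at most $\Delta$ per round. They also hold for learners that see $x_t$ first and may predict outside $\mathcal H$.

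**Theorem 10.** *Let $d\ge11$, $T\ge1/\Delta$ and $d\Delta\le c\sigma$. There are a measure $\mu$ and a class of VC dimension at most $d$ on which every learner, against some $\sigma$-smooth adversary, has drifting regret*
$$\Omega\Big(T\sqrt{d\Delta/\sigma}\;\log\tfrac\sigma{d\Delta}\Big).$$

**Theorem 11.** *Let $d\ge3$, $T\ge1/\Delta$ and $d\Delta\le c$. For halfspaces, every learner, against some $1$-smooth adversary, has drifting regret*
$$\Omega\Big(T\sqrt{d\Delta}\;\log^{3/4}\tfrac1{d\Delta}\Big).$$

Theorem 10 matches Theorem 4 whenever $\sigma\ge\sqrt{d\Delta}$. Theorem 11 matches Theorem 5 for fixed $\sigma$.

To gain from every scale, the adversary must use the same labels at all scales. The next lemma does this. Its label process centers each signal at a posterior mean, in the spirit of stochastic localization [8]. In the lower bounds, $J$ and $\eta_j$ are chosen afresh.

**Lemma 12.** *Let $\nu$ be a distribution on $\mathcal X$ and let $M\ge2$. Let $g^\theta\in\mathcal H^T$ be indexed by $\theta=(\theta_1,\dots,\theta_J)$, with $\theta_j\in[M]^{n_j}$. For $b\in[n_j]$, let $\mathcal T_{j,b}$ be a set of $L_j$ rounds determined by $\theta_{<j}$. Suppose that whenever $\theta_{<j}=\theta'_{<j}$,*
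$$\nu\big(g_t^\theta\ne g_t^{\theta'}\big)\ge s_j\,\big|\{b:\ t\in\mathcal T_{j,b},\ \theta_{j,b}\ne\theta'_{j,b}\}\big|\quad\text{for all }t. \tag{2}$$
*Suppose also that $\eta_j:=\sqrt{\ln M/(s_jL_j)}$ satisfies $\eta_{j+1}\ge2\eta_j$ and $\eta_J\le1/8$. Then for every learner there are a $\theta$ and an adversary with i.i.d. inputs from $\nu$ such that the expected regret to $g^\theta$ is at least*
$$\frac1{40}\sum_jn_j\sqrt{s_jL_j\ln M}.$$

The proof is in Appendix C. For halfspaces we apply it to curves built from nested tents, as in lower bounds for matchings [17, 20].

*Proof of Theorem 11.* Let $\Lambda=\lceil\sqrt{d/\Delta}\rceil$, and let $J$ be the largest integer with $64^{2J}\Lambda\le1/\Delta$. Then $J=\Theta(\log\frac1{d\Delta})$. Put
$$\Lambda_j=64^{2J+1-j}\Lambda,\qquad \delta=\Delta/\sqrt J,\qquad M=4^{d-2},\qquad T'=\Lambda_1\lfloor T/\Lambda_1\rfloor\ge T/2.$$

We build curves $v^j:[0,T']\to\mathbb R^{d-1}$, starting from $v^0=0$. Cut $[0,T']$ into $n_j=T'/\Lambda_j$ equal intervals. On the $b$th interval $v^{j-1}$ is affine. Choose a $(d-2)$-dimensional subspace orthogonal to its velocity. By a volume argument, the unit ball of this subspace contains $M$ points at mutual distance at least $1/4$. Let $\theta_{j,b}$ select one of them, $u$, and on this interval set
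$$v^j(t)=v^{j-1}(t)+\delta\,\mathrm{dist}(t,\Lambda_j\mathbb Z)\,u.$$
Each level adds at most $\delta^2$ to the squared speed, so $v^J$ has speed at most $\Delta$. Also $|v^J|\le\Delta\Lambda_1\le1$. Extend $v^J$ by zero after $T'$, and let $g_t^\theta$ have normal direction $(1,v^J(t))$.

For $|v|,|v'|\le1$, the angle between $(1,v)$ and $(1,v')$ lies between $|v-v'|/2$ and $|v-v'|$. In particular $g^\theta$ moves at most $\Delta$ per round.

Let $\mathcal T_{j,b}$ be the middle $L_j=\Lambda_j/2$ rounds of the $b$th interval. Suppose $\theta_{<j}=\theta'_{<j}$ and $\theta_{j,b}\ne\theta'_{j,b}$. On these rounds, level $j$ separates the two curves by at least $\delta\Lambda_j/16$. Later levels reduce the separation by at most $\delta\sum_{i>j}\Lambda_i\le\delta\Lambda_j/63$. So (2) holds for $\nu=\mu$ with $s_j=\delta\Lambda_j/(64\pi)$.

Finally, $\eta_{j+1}=64\eta_j$ and $\eta_J\le24J^{1/4}64^{-J-1}\le1/8$. In Lemma 12, each of the $J$ levels contributes $\Omega(T\sqrt{d\delta})=\Omega(T\sqrt{d\Delta}\,J^{-1/4})$. ∎

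*Proof sketch of Theorem 10.* The comparator adds points to its positive set one at a time. It can add the two halves of a set in either order at no extra cost in drift, and can make such a choice at every scale. This is the geometry of the recursive diamond graph in $\ell_1$ (see [10]). The direct construction has VC dimension growing with the number of scales. We instead subdivide a planar grid along strips whose slope records the earlier choices. Any two points then change order at most four times, which keeps the VC dimension at most $11$. Disjoint copies supply the factor $\sqrt d$. The full proof is in Appendix C.

## 7 Discussion and open problems

For the worst VC class, adversarial labels cost a factor $\Theta(\log\frac1{d\Delta})$ over noiseless drift. The labels in our lower bounds depend on earlier examples, and we do not know whether the logarithm persists for independent examples. Our algorithms also need to know $\mu$ and $\sigma$, and even Algorithm 4 takes time exponential in $d$. It would be interesting to reach the square-root rate with an unknown base measure or with an optimization oracle, as studied for static regret in [4, 21].

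# Appendix

## A Analysis of algorithms

Let $\mathbb E_t$ condition on the past and on $D_t$. Suppose $a_t\in[-1,1]$ is adapted, $\mathbb E_t|a_t|\le\omega_t$ for deterministic numbers $\omega_t$, and $0<\lambda\le1$. Applying $e^z\le1+z+z^2$ for $|z|\le1$ one round at a time gives
$$\mathbb E\,e^{\lambda\sum_t(\mathbb E_ta_t-a_t)}\le e^{\lambda^2\sum_t\omega_t},\qquad \mathbb E\,e^{\lambda^2\sum_ta_t}\le e^{2\lambda^2\sum_t\omega_t}. \tag{3}$$

**Proof of Lemma 6.**

*Upper bound on the weight.* Fix $v=(A^1,\dots,A^{j-1})$ and put $A_t^0=\mathcal H$. In round $t$, the leaves below $v$ either all play in $A_t^{j-1}$ or all play the same classifier. So the support of $q_t^v$ has diameter at most $\mathrm{diam}(A_t^{j-1})$. Define
$$\delta_t(A)=\ell_t^v-\ell_t^{vA},\qquad V_t=\sum_Ap_t^v(A)\,\delta_t(A)^2,\qquad R(v,A)=\sum_t\mathbb E_t\delta_t(A).$$
By (1), both $\mathbb E_t|\delta_t(A)|$ and $\mathbb E_tV_t$ are at most $\omega_t=\mathrm{diam}(A_t^{j-1})/\sigma$. Moreover $\sum_t\omega_t\le W_j:=50r_jT/\sigma$.

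Since $\sum_Ap_t^v(A)\delta_t(A)=0$ and $\eta_j\le1$,
$$\sum_A\Pi_j(A)\,e^{\eta_j\sum_t\delta_t(A)}=\prod_t\sum_Ap_t^v(A)\,e^{\eta_j\delta_t(A)}\le e^{\eta_j^2\sum_tV_t}. \tag{4}$$
Write
$$\eta_jR=\sum_t(\eta_j\delta_t-\eta_j^2V_t)+\eta_j\sum_t(\mathbb E_t\delta_t-\delta_t)+\eta_j^2\sum_tV_t. \tag{5}$$
Apply Hölder's inequality with exponents $(3,3,3)$, over the game and an independent $A\sim\Pi_j$. Using (4) for the first term and (3) for the other two,
$$\mathbb E\sum_A\Pi_j(A)\,e^{\eta_jR(v,A)/3}\le e^{\eta_j^2W_j}.$$
Let $Z_j$ be the average of $e^{\eta_jR(v,A)/3}$ over $(v,A)\sim\Pi_1\otimes\dots\otimes\Pi_j$. By Jensen's inequality, $\mathbb E\ln Z_j\le\eta_j^2W_j$.

*Lower bound on the weight.* Fix an outcome of the game and any $g\in\mathcal G_P$. Let $Q$ be $\Pi_1\otimes\dots\otimes\Pi_J$ conditioned on every tube containing $g$. Put $R_j=R((A^1,\dots,A^{j-1}),A^j)$. Dropping all other terms from $Z_j$ and using Jensen's inequality,
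$$\ln Z_j\ge-\sum_{i\le j}K_i(g)+\frac{\eta_j}3\,\mathbb E_QR_j.$$

*Putting together.* The sum $\sum_jR_j$ is the total error of the root minus that of the leaf $(A^1,\dots,A^J)$. Under $Q$, this leaf plays in $A_t^J$, which contains $g_t$. By (1), its total error exceeds that of $g$ by at most $25r_JT/\sigma$. Also $\sum_{j\ge i}1/\eta_j\le2r_i/\eta$. Hence
$$\sum_t\big(\mathrm{err}_t(q_t^{\rm root})-\mathrm{err}_t(g_t)\big)\le\frac{6\kappa}\eta+\sum_j\frac{3\ln Z_j}{\eta_j}+\frac{25r_JT}\sigma.$$
The right side does not depend on $g$. Take the supremum and then the expectation, and use $3\eta_jW_j=150\eta T/\sigma$. ∎

**Proof of Lemma 7.**

*Width.* The centers used in block $b$ have consecutive indices. If $z_{i-1}$ and $z_i$ are both used, then $b_i=b$. So in this block
$$\mathrm{diam}(A_t)\le4r+\sum_{i\ge1:\,b_i=b}\rho(z_{i-1},z_i).$$
The width is therefore at most $4rT+(2T/n)\,3nr=10rT$.

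*Cost at one radius.* Fix $g\in\mathcal G_P$. Put $a_t=\rho(g_{t-1},g_t)$ and $\psi_t(r)=-\ln\mathrm{Vol}\,\mathcal B(g_t,r)$. For $r\ge r_J$ we have $0\le\psi_t(r)\le\phi$.

For $u\in[0,1)$, let $t_1<\dots<t_m$ be the rounds at which $\lfloor u+(a_2+\dots+a_t)/r\rfloor$ increases, and put $t_0=1$. Then $m\le n$. From round $t_i$ until just before the next such round, $g$ stays within $r$ of $g_{t_i}$. Consider the event that

- the schedule lists the blocks of $t_1,\dots,t_m$;
- restart $i$ is local exactly when $a_{t_i}\le r$;
- $z_i\in\mathcal B(g_{t_i},r)$ for all $i$.

On this event $\sum_i\rho(z_{i-1},z_i)\le P+2mr\le3nr$, and the tube contains $g$. At a local restart we have $\rho(z_{i-1},g_{t_i})\le3r$, so
$$\mathcal B(g_{t_i},r)\subseteq\mathcal B(z_{i-1},4r)\subseteq\mathcal B(g_{t_i},8r).$$
A local draw thus succeeds with conditional probability at least $e^{\psi_{t_i}(8r)-\psi_{t_i}(r)}$. A global draw succeeds with probability at least $e^{-\phi}$. The schedule and the coins are correct with probability at least $8^{-n}$.

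This gives a bound on $K_j(g)$ for every $u$. For uniform $u$, round $t\ge2$ is a restart with probability $\min(1,a_t/r)$. Averaging the bounds,
$$r_jK_j(g)\le r_jn\ln8+r_j\phi+\sum_{t\ge2}\Big(r_j\phi\,\mathbf 1[a_t>r_j]+a_t\big(\psi_t(r_j)-\psi_t(8r_j)\big)\Big).$$

*Sum over radii.* We have $r_jn\le2P$ and $\sum_jr_j\le1\le P$. For each $t$, $\sum_jr_j\mathbf 1[a_t>r_j]\le2a_t$, and the differences $\psi_t(r_j)-\psi_t(8r_j)$ telescope to at most $3\phi$. The total is at most $P(5J+6\phi)$. ∎

**Proof of Lemma 8.**

*Width.* The first coordinate of $\gamma'$ is nondecreasing. So the parameters at which it is within $5r$ of $(t-1)\Delta$ form an interval $I_t$. The Euclidean diameter of $A_t$ is at most $10r$ plus the length traveled on $I_t$ by the last $d$ coordinates of $\gamma'$.

These coordinates travel at most $\pi P$ in total. Each parameter lies in at most $10r/\Delta+1\le11r/\Delta$ of the intervals $I_t$. The width is therefore at most $\frac12(10+11\pi)rT\le25rT$.

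*Deviations from chords.* Fix $g\in\mathcal G_P$ and write $\gamma=\gamma_g$. Let $I$ range over the dyadic subintervals of $[0,S]$ of length at most $1$. Consider the difference between $\gamma$ and the affine interpolant of its endpoint values on $I$. Let $c_I$ be its value at the midpoint and $e_I$ its supremum norm on $I$. Since $\gamma$ is $1$-Lipschitz, $e_I\le|I|/2$.

The vectors $2c_I/\sqrt{|I|}$ are Haar coefficients of the derivative of $\gamma$. Bessel's inequality gives $\sum_I|c_I|^2/|I|\le S/4$.

Let $\beta_k(I)$ be the sum of $|c_{I'}|^2/|I'|$ over the dyadic $I'\subseteq I$ of length $2^{-k}|I|$. Refining the interpolant one level at a time gives $e_I\le\sum_{k\ge0}\sqrt{2^{-k}|I|\,\beta_k(I)}$. By Cauchy–Schwarz,
$$\sum_I\frac{e_I^2}{|I|}\le\Big(\sum_{k\ge0}2^{-k/2}\Big)\sum_{k\ge0}2^{-k/2}\sum_I\beta_k(I)\le3S.$$
Intervals with $e_I>r_J$ have at most $J$ different lengths, so their total length is at most $SJ$. A second application of Cauchy–Schwarz gives
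$$\sum_{I:\,e_I>r_J}e_I\le S\sqrt{3J}. \tag{6}$$

*Cost.* Consider the event that each processed interval is split exactly when $e_I>r$, and each drawn value of $f$ is within $r$ of the corresponding value of $\gamma$. On this event $\|f-\gamma\|_\infty\le2r$, and hence $\|\gamma'-f\|_\infty\le3r$. So $\|\gamma'-\gamma\|_\infty\le5r$, and the tube contains $g$.

Each draw in step 1 succeeds with conditional probability $(r/2)^{d+1}$. At a split, take the least $k$ with $2^kr\ge3e_I$. The sampling ball then contains the ball of radius $r$ about the true midpoint value, since $e_I+2r\le3e_I$. So this draw succeeds with conditional probability at least
$$2^{-k(d+2)}\ge\big(r/(6e_I)\big)^{d+2}.$$
The number of coin tosses is at most $S$ plus twice the number of splits. Therefore
$$K_j(g)\le(S+1)(d+1)\ln\frac2{r_j}+S\ln2+\sum_{I:\,e_I>r_j}\Big(\ln4+(d+2)\ln\frac{6e_I}{r_j}\Big).$$
Multiply by $r_j$ and sum over $j$. The first two terms contribute $O(dS)$. Each interval with $e_I>r_J$ contributes $O(de_I)$, because the $r_j$ decrease geometrically. Now apply (6). ∎

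## B Efficient implementation

**Proof of Theorem 9.** There are at most $J|\mathcal N|^2$ edges, each needing constant work per round. This gives the running time.

Fix a node $v=(j-1,z)$, a child $c$ and an interval of rounds $I$. The node plays within $\sum_{i\ge j}6r_i\le12r_j$ of $z$. Define $\delta_t$ and $V_t$ as in the proof of Lemma 6. Then (3) applies with $\omega_t=24r_j/\sigma$.

The weight $p_t$ of $c$ satisfies
$$\frac1{T|\mathcal N|}\le p_t\le1,\qquad p_{t+1}\ge\Big(1-\frac1T\Big)p_t\,e^{\eta_j\delta_t-\eta_j^2V_t}.$$
Hence $\exp\sum_{t\in I}(\eta_j\delta_t-\eta_j^2V_t)\le4T|\mathcal N|$. Put $R(v,c,I)=\sum_{t\in I}\mathbb E_t\delta_t$. The decomposition (5) and Hölder's inequality give
$$\mathbb E\exp\Big(\frac{\eta_jR(v,c,I)}3-\frac{24\eta_j^2r_j|I|}\sigma\Big)\le(4T|\mathcal N|)^{1/3}.$$
Let $Z$ be $1$ plus the sum of these exponentials over all triples $(v,c,I)$. There are at most $J|\mathcal N|^2T^2$ triples, so $\mathbb E\ln Z=O(dJ+\log T)$. For all triples simultaneously,
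$$R(v,c,I)\le\frac{3\ln Z}{\eta_j}+\frac{72\,r_J|I|}\sigma. \tag{7}$$

Now fix $g\in\mathcal G_P$ and put $z_t^0=z_0$. For $j\ge1$, let $z_t^j$ follow $g$ lazily. It is reset to a net point within $r_J$ of $g_t$ in round $1$, and whenever its distance to $g_t$ would exceed $2r_j$. It changes at most $P/r_j$ times.

We have $\rho(z_t^{j-1},z_t^j)\le6r_j$, so these points form a path through the layers in every round. The edge entering layer $j$ is constant on each of at most $2P/r_j$ intervals. Sum (7) over these intervals and over $j$, and apply (1) to $z_t^J$ and $g_t$. The regret to $g$ is at most
$$J\Big(\frac{6P\ln Z}{r_J}+\frac{72\,r_JT}\sigma\Big)+\frac{2r_JT}\sigma.$$
This does not depend on $g$. Taking expectations and using $J=O(\log(T/\sigma))$ completes the proof. ∎

## C Lower bounds

**Proof of Lemma 12.**

*The labels.* Draw $\Theta$ uniformly and write $g=g^\Theta$. Let $F_t$ denote the examples before round $t$. Given the law of $(\Theta,F_t)$, draw $x_t\sim\nu$ independently and define
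$$m_t^j=\mathbb E[g_t(x_t)\mid\Theta_{\le j},F_t,x_t],\qquad \xi_t^j=m_t^j-m_t^{j-1}.$$
Thus $m_t^J=g_t(x_t)$, and the $\xi_t^j$ are martingale differences in $j$. Given $(\Theta,F_t,x_t)$, draw $y_t\in\{\pm1\}$ with mean $\sum_j\eta_j\xi_t^j$. Every partial sum of this series has absolute value at most $4\eta_J\le1/2$. Conditioning on $\Theta=\theta$ gives a valid adversary with i.i.d. inputs.

We have $\mathbb E[y_t\mid F_t,x_t]=0$, so every learner errs with probability $1/2$. Define
$$G_j=\sum_t\mathbb E(\xi_t^j)^2,\qquad U_j=\sum_{i\ge j}G_i=\sum_t\mathbb E\big(g_t(x_t)-m_t^{j-1}\big)^2.$$
The regret, averaged over $\Theta$, equals
$$\frac12\sum_t\mathbb E[y_tg_t(x_t)]=\frac12\sum_j\eta_jG_j\ge\frac14\sum_j\eta_jU_j, \tag{8}$$
where we used $\sum_{j\le i}\eta_j\le2\eta_i$. It remains to bound $U_j$ from below.

*Information.* The KL divergence between signs with means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$. Given $(\Theta_{<j},F_t,x_t)$, revealing $\Theta_j$ changes the mean of $y_t$ by $\eta_j\xi_t^j$. The coordinates of $\Theta$ are independent, so the chain rule gives
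$$\sum_bI(\Theta_{j,b};F_{T+1}\mid\Theta_{<j})\le I(\Theta_j;F_{T+1}\mid\Theta_{<j})\le\tfrac43\eta_j^2G_j\le\tfrac43\eta_j^2U_j. \tag{9}$$

*Spread of the posterior.* Every distribution $q$ on $[M]$ satisfies
$$1-\sum_aq_a^2\ge\frac14-\frac{3\,\mathrm{KL}(q\,\|\,\mathrm{unif})}{2\ln M}. \tag{10}$$
This is clear if $\max q\le3/4$. Otherwise the entropy of $q$ is at most $0.563+\frac14\ln(M-1)\le\frac56\ln M$, and the right side is nonpositive.

For round $t$, let $\Theta'$ be a conditionally independent copy of $\Theta$ given $(\Theta_{<j},F_t)$. By (2),
$$\mathbb E\big(g_t(x_t)-m_t^{j-1}\big)^2=2\,\mathbb E\,\nu\big(g_t^\Theta\ne g_t^{\Theta'}\big)\ge2s_j\sum_b\Pr\big(t\in\mathcal T_{j,b},\ \Theta_{j,b}\ne\Theta'_{j,b}\big).$$
Condition on $\Theta_{<j}$, which fixes $\mathcal T_{j,b}$, and apply (10) to the posterior of $\Theta_{j,b}$. The expected KL term is the mutual information with $F_t$, which is at most that with $F_{T+1}$. Summing over $t$ and using (9),
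$$U_j\ge2s_jL_j\Big(\frac{n_j}4-\frac{2\eta_j^2U_j}{\ln M}\Big)=\frac{n_js_jL_j}2-4U_j.$$
So $U_j\ge n_js_jL_j/10$. Substitute this into (8), and choose a $\theta$ whose regret is at least the average. ∎

**Proof of Theorem 10.** Put $\Delta'=\Delta/\sigma$ and $\Lambda=\lceil\sqrt{d/\Delta'}\rceil$. Let $J$ be the largest integer with $1200^J\Lambda\le1/\Delta'$, so that $J=\Theta(\log\frac1{d\Delta'})$. For $0\le j\le J$ put
$$H_j=600^{J-j}\Lambda,\qquad N_j=2^{J-j}H_j,\qquad a_j=24\cdot3^jH_j.$$
Let $\Omega$ be the grid of the $N_0$ points $(\tau,z)$ with $\tau=\sum_{i=1}^J\tau_i3^{-i}$, $\tau_i\in\{0,1\}$, and $z\in\{0,\dots,H_0-1\}$.

For $\varepsilon\in\{0,1\}^J$ define slopes $\lambda_j=\sum_{i=1}^j\varepsilon_ia_i$, with $\lambda_0=0$. Call $\tau_j\oplus\varepsilon_j$ the *$j$th digit* of a point, and $\lfloor(z-\lambda_j\tau)/H_j\rfloor$ its *$j$th strip*. Let $<_\varepsilon$ order $\Omega$ lexicographically by the key
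$$(\text{digit }1,\ \text{strip }1,\ \dots,\ \text{digit }J,\ \text{strip }J,\ z).$$
Let $\mathcal F$ consist of all initial segments of all these orders.

*Step 1: $\mathcal F$ has VC dimension at most $11$.* Let $\varepsilon$ run through $\{0,1\}^J$ in lexicographic order. Since $a_{j+1}=a_j/200$, the slope $\lambda_J$ increases along the way. We claim that any two points $(\tau,z)$ and $(\tau',z')$ change order at most four times.

If $\tau=\tau'$, they never do. Otherwise let $s=(z-z')/(\tau-\tau')$. To a prefix $\varepsilon_{\le j}$ attach the interval
$$I(\varepsilon_{\le j})=(\lambda_j-a_j/4,\ \lambda_j+a_j/4),$$
and to the empty prefix attach $\mathbb R$. Extending a prefix shrinks its interval, and distinct prefixes of equal length have disjoint intervals.

Say that $\varepsilon$ has *depth* $j$ if the two keys first differ at strip $j$ or at digit $j+1$. Whether this happens, and which case occurs, depends only on $\varepsilon_{\le j}$. Call $\varepsilon$ *exceptional* if $s\in I(\varepsilon_{\le j})$, where $j$ is its depth.

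Suppose the first difference is at digit $j+1$. If $j\ge1$, then $|\tau-\tau'|\ge3^{-j}/6$, and the common $j$th strip gives $|s-\lambda_j|\,|\tau-\tau'|<H_j$. So $|s-\lambda_j|<a_j/4$, and $\varepsilon$ is exceptional. If $j=0$, it is exceptional by definition.

For a non-exceptional $\varepsilon$, the order is therefore decided at strip $j$, by the sign of $s-\lambda_j$. This equals the sign of $s-\lambda_J$, because $I(\varepsilon_{\le j})$ contains $\lambda_j$ and $\lambda_J$ but not $s$. So the order changes at most once along the non-exceptional strings.

If two exceptional strings have depths $j\le j'$, their intervals at level $j$ both contain $s$. They therefore share their first $j$ bits, and then $j'=j$. So the exceptional strings, if there are any, are exactly the extensions of one prefix, and they form a consecutive run. Within the run the order is constant or is determined by $\varepsilon_{j+1}$, so it changes at most once. The two ends of the run add at most two changes. This proves the claim.

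Any $12$ points thus carry at most $1+4\binom{12}2=265$ orders. They have at most $13\cdot265<2^{12}$ initial segments and are not shattered.

*Step 2: sweeps.* The only *cell* of depth $0$ is $\Omega$. Each cell of depth $j-1$ receives its own bit $\varepsilon_j$ and inherits $\varepsilon_{<j}$ from its ancestors. It splits into cells of depth $j$ according to the pair (digit $j$, strip $j$), and these are listed lexicographically. Points in a cell of depth $J$ are listed by $z$.

We call the resulting list of $\Omega$ a *sweep*. Each of its prefixes lies in $\mathcal F$: it is an initial segment of $<_\varepsilon$, where $\varepsilon$ consists of the bits of the cells containing its last point.

Call a cell of depth $j$ *full* if it contains all $N_j$ points $(\tau,z)$, with $z\in\mathbb Z$, that share its first $j$ digits and its $j$th strip. We claim that, for any choice of bits, at least half of $\Omega$ lies in full cells of depth $j$.

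Across these $N_j$ points, $\tau$ varies by at most $3^{-j}/2$. For $i<j$ we have $|\lambda_j-\lambda_i|\le2a_{i+1}$, so $z-\lambda_i\tau$ varies by at most
$$H_j+a_{i+1}3^{-j}\le25\cdot3^{i+1-j}H_{i+1}=:e_i.$$
If a point's cell is not full, one of the $N_j$ points has a different $i$th strip for some $0\le i<j$. The point's own value of $z-\lambda_i\tau$ is then within $e_i$ of an end of its $i$th strip. Within one column (fixed $\tau$) and one cell of depth $i$, at most $2(e_i+1)\le4e_i$ points have this property.

A cell meets a column in an interval. So the number $k_i$ of cells of depth $i$ meeting a given column satisfies $k_0=1$ and $k_i\le H_0/H_i+2k_{i-1}$. Hence $k_i\le2\cdot600^i$. The number of points of the column outside full cells is at most
$$\sum_{i<j}8\cdot600^ie_i=\frac{H_0}3\sum_{i<j}3^{i+1-j}\le\frac{H_0}2.$$
This proves the claim. Call the first $\lceil N_0/(2N_j)\rceil$ full cells of depth $j$ *active*.

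*Step 3: the instance.* Let $\mathcal X$ consist of $m=\lfloor d/11\rfloor$ copies of $\Omega$ and an extra point $\star$. A classifier in $\mathcal H$ is positive on one member of $\mathcal F$ in each copy, and negative elsewhere. The VC dimension is at most $11m\le d$.

Let $\nu$ give mass $\Delta'/m$ to each grid point and the remaining mass to $\star$. This is possible because $N_0\Delta'\le1$. Put $\mu=\sigma\nu+(1-\sigma)\delta_\star$, so that $\nu\le\mu/\sigma$.

The comparator adds one point per round to its positive set in every copy, following a sweep in each. It then empties the copies in $N_0$ rounds, following the reverse of $<_{(0,\dots,0)}$, and starts again. It moves $\sigma\Delta'=\Delta$ per round. Since $T\ge N_0$, at least $T/(3N_0)$ sweeps are completed in each copy.

Let $\theta_j$ list the bits of the active cells of depth $j-1$, indexed by completed sweep, copy and rank. All other bits are $0$. Thus $M=2$ and $n_j\ge mT/(6N_{j-1})$.

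For such a cell $b$, let $\mathcal T_{j,b}$ be the middle $L_j=N_{j-1}/2$ of the rounds in which its points are added. This set is determined by $\theta_{<j}$. The bit $\theta_{j,b}$ decides which of the two equal halves of the cell is added first. So on $\mathcal T_{j,b}$, opposite bits cause disagreement on at least $N_{j-1}/2$ points of the cell. Distinct cells of the same depth that are being added in the same round lie in different copies. Hence (2) holds with
$$s_j=\frac{\Delta'N_{j-1}}{2m},\qquad\text{and}\qquad \eta_j=\frac{2\sqrt{m\ln2/\Delta'}}{N_{j-1}}.$$
We have $\eta_{j+1}=1200\,\eta_j$, and $\eta_J\le1/8$ because $N_{J-1}=1200\Lambda$. Lemma 12 now gives regret at least
$$\frac{JT}{480}\sqrt{m\Delta'\ln2}=\Omega\Big(T\sqrt{d\Delta/\sigma}\;\log\frac\sigma{d\Delta}\Big).\qquad∎$$
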